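# A Kernel Function with Optimal Large-Update Complexity for the Semidefinite Linear Complementarity Problem, and an Extension Beyond Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdessemed, Benacer and Boudiaf gave a large-update interior point algorithm that solves the monotone semidefinite linear complementarity problem in $O(\sqrt n(\log n)^2\log\frac n\epsilon)$ iterations. The best bound known for large updates with any kernel function is $O(\sqrt n\log n\log\frac n\epsilon)$. We give a kernel function for which the same algorithm needs $O(\sqrt n\log\frac n\epsilon)$ iterations, and an explicit problem on which no kernel function does better. We also weaken the monotonicity assumption. The bound holds, with a factor $1+2\kappa$, for a class $P_*(\kappa)$ of transformations $L$ defined through the eigenvalues of $XL(X)$. Every transformation with a single-valued Lipschitz solution map belongs to such a class.

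## 1. Introduction

Write $S^n$ for the space of real symmetric matrices of order $n$, with inner product $X\bullet Y=\operatorname{Tr}(XY)$. Given a linear transformation $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem (SDLCP) asks for $X,Y\in S^n$ such that

$$X\succeq0,\qquad Y\succeq0,\qquad Y=L(X)+Q,\qquad X\bullet Y=0.\tag{1}$$

It is *monotone* if $X\bullet L(X)\ge0$ for all $X$.

Polynomial interior point methods go back to Karmarkar [11]. Kojima, Shindoh and Hara [14] extended them to the monotone SDLCP. Small-update methods multiply the barrier parameter by $1-\Theta(n^{-1/2})$ at each update and need $O(\sqrt n\log\frac n\epsilon)$ iterations. Large-update methods multiply it by a constant, and their classical bound is $O(n\log\frac n\epsilon)$.

Peng, Roos and Terlaky [19] lowered the large-update bound to $O(\sqrt n\log n\log\frac n\epsilon)$ by changing the barrier. Bai, El Ghami and Roos [3] developed this into a general theory of kernel functions. Many kernels have been studied since. The one of Abdessemed, Benacer and Boudiaf [1] gives $O(\sqrt n(\log n)^2\log\frac n\epsilon)$ for the monotone SDLCP. To our knowledge, none has removed the last factor $\log n$, even for linear optimization.

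For vector complementarity problems, the theory extends beyond monotonicity to the $P_*(\kappa)$ matrices of Kojima, Megiddo, Noma and Yoshise [13]. The usual semidefinite version is the Cartesian $P_*(\kappa)$ property [16, 21], which compares inner products on different diagonal blocks. Problem (1) has one block, so there this property is just monotonicity. Gowda and Song [7] studied the solvability of non-monotone problems (1), and Chua and Yi [4] gave a continuation method under a $P$-type condition. We know of no polynomial interior point bound for such problems.

A *kernel function* is a twice differentiable $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$, which tends to infinity at $0$ and at $\infty$. We use

$$\psi(t)=\frac{t^2-1}{2}-\log t+(q-1)\int_{\min\{t,1\}}^1\frac{(1-s)^2}{s}\,ds,\qquad q\ge1.\tag{2}$$

For large updates, $q$ will have order $\sqrt n$. We prove three results.

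1. With this kernel, the large-update algorithm needs $O((1+\kappa)\sqrt n\log\frac n\epsilon)$ iterations for every $L$ in a spectral class $P_*(\kappa)$ (Theorem 3). The monotone case is $\kappa=0$.
2. These classes contain the transformations $X\mapsto AXA^T$ with $A+A^T\succ0$, and all transformations with a single-valued Lipschitz solution map (Theorems 4 and 5).
3. On an explicit monotone problem, every kernel function needs $\Omega(\sqrt n\log\frac n\epsilon)$ iterations when $ne^{-\sqrt n}\le\epsilon\le n/144$, whatever the updates and step sizes (Theorem 6).

The step size analysis follows the scheme of [3, 19]. The idea of giving the two sides of the central path weights in the ratio $\sqrt n$ is due to Ai and Zhang [2], and was carried to semidefinite optimization by Li and Terlaky [15]. Their wide-neighbourhood methods already have the order $\sqrt n\log\frac n\epsilon$, but they reset the target at every step and do not recentre after a large update.

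Two recent results are complementary to ours. For linear optimization, Jiang, Kyng and Zöcklein [9] replace Newton recentring by a randomized fixed-point solver and need only $O(\log\frac n\epsilon)$ matrix inversions. That method lies outside the class covered by Theorem 6. For vector $P_*(\kappa)$ problems, Ma, Végh and Vladu [17] replace the factor $(1+\kappa)\sqrt n$ by $n^{9/8}\sqrt{1+\kappa}$.

Section 2 presents the class of problems and the algorithm. Section 3 studies the kernel, and Section 4 proves the iteration bound. Section 5 treats three examples, and Section 6 concludes.

**Notation.** The Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\|L\|=\max_{\|X\|=1}\|L(X)\|$. Eigenvalues $\lambda_i(\cdot)$ are listed with algebraic multiplicity, in non-increasing order when they are real. We put $x_+=\max\{x,0\}$. If $V=O\operatorname{Diag}(v_i)O^T$ with $O$ orthogonal, then $f(V)=O\operatorname{Diag}(f(v_i))O^T$. For $V\succ0$, the barrier function and the proximity measure are

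$$\Psi(V)=\operatorname{Tr}\psi(V),\qquad \delta(V)=\tfrac12\|\psi'(V)\|.$$

## 2. Presentation of the Problem

A pair $(X,Y)$ is *strictly feasible* if $X,Y\succ0$ and $Y=L(X)+Q$. For $X,Y\succ0$, the Nesterov–Todd scaling matrix is

$$D=\big[X^{1/2}(X^{1/2}YX^{1/2})^{-1/2}X^{1/2}\big]^{1/2}.$$

For $\mu>0$, put

$$V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DYD .$$

Then $V^2$ is similar to $XY/\mu$. With $\tilde L(Z)=D\,L(DZD)\,D$, the search direction is defined by

$$D_X+D_Y=-\psi'(V),\qquad D_Y=\tilde L(D_X),\tag{3}$$

$$\Delta X=\sqrt\mu\,DD_XD,\qquad \Delta Y=\sqrt\mu\,D^{-1}D_YD^{-1}.\tag{4}$$

In particular $\Delta Y=L(\Delta X)$.

We need a condition on $L$ that survives every scaling. For $X,Y\in S^n$, the eigenvalues of $XY$ may be complex. Define

$$p(X,Y)=\frac12\sum_{i=1}^n\big(|\lambda_i(XY)|+\operatorname{Re}\lambda_i(XY)\big).$$

This function is continuous and nonnegative. It vanishes exactly when the spectrum of $XY$ lies in $(-\infty,0]$.

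**Definition 1.** Let $\kappa\ge0$. We write $L\in P_*(\kappa)$ if

$$X\bullet L(X)+4\kappa\,p(X,L(X))\ge0\qquad\text{for all }X\in S^n.$$

For diagonal matrices $p(X,Y)=\sum_i(x_iy_i)_+$, so this is the inequality of [13]. The next lemma connects it with scaling. Its proof uses the minimal-vector idea of Kempf and Ness [12].

**Lemma 1.** *For all $X,Y\in S^n$,*

$$\inf_{D\succ0}\|D^{-1}XD^{-1}+DYD\|^2=4p(X,Y).$$

*Proof.* Let $\mathcal O$ be the closure of the set of pairs $(G^{-1}XG^{-T},G^TYG)$ with $G$ invertible. It is invariant under these transformations. For $(A,B)\in\mathcal O$, the matrices $AB$ and $XY$ have the same characteristic polynomial.

Choose $(A,B)\in\mathcal O$ minimizing $\|A\|^2+\|B\|^2$. Differentiating along $G=e^{tS}$ at $t=0$ gives $S\bullet(B^2-A^2)=0$ for every $S\in S^n$. Hence $A^2=B^2$, and

$$(AB)(AB)^T=A^4=(AB)^T(AB).$$

Thus $AB$ is normal, and $\sum_i|\lambda_i(AB)|=\operatorname{Tr}A^2=\|A\|^2=\|B\|^2$.

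In the polar decomposition $G=DO$, the orthogonal factor does not affect the norms. Therefore

$$\inf_{D\succ0}\big(\|D^{-1}XD^{-1}\|^2+\|DYD\|^2\big)=2\sum_i|\lambda_i(XY)|.$$

It remains to add the cross term $2X\bullet Y=2\sum_i\operatorname{Re}\lambda_i(XY)$. ∎

**Lemma 2.** *We have $L\in P_*(\kappa)$ if and only if, for all $D\succ0$ and $D_X\in S^n$, the matrix $D_Y=\tilde L(D_X)$ satisfies*

$$\|D_X\|^2+\|D_Y\|^2\le(1+2\kappa)\|D_X+D_Y\|^2.\tag{5}$$

*In that case system (3) has a unique solution for every right-hand side.*

*Proof.* Inequality (5) says that $D_X\bullet D_Y+\kappa\|D_X+D_Y\|^2\ge0$. With $Z=DD_XD$, this reads

$$Z\bullet L(Z)+\kappa\|D^{-1}ZD^{-1}+DL(Z)D\|^2\ge0.$$

Fix $Z$, take the infimum over $D$, and apply Lemma 1. Finally, (5) shows that $D_X\mapsto D_X+\tilde L(D_X)$ is injective, hence bijective. ∎

**Lemma 3.** *If $X_1,X_2,Y_1,Y_2\succeq0$, then*

$$p(X_1-X_2,\,Y_1-Y_2)\le X_1\bullet Y_1+X_2\bullet Y_2.$$

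*Proof.* By continuity, assume that the four matrices are positive definite. Let $D$ be the scaling matrix of $(X_1+X_2,Y_1+Y_2)$. Put $A_i=D^{-1}X_iD^{-1}$ and $B_i=DY_iD$. Then $A_1-B_2=B_1-A_2$, so

$$\|(A_1-A_2)+(B_1-B_2)\|^2=4(A_1-B_2)\bullet(B_1-A_2)\le4(A_1\bullet B_1+A_2\bullet B_2).$$

The inequality uses $A_1\bullet A_2\ge0$ and $B_1\bullet B_2\ge0$. Now apply Lemma 1. ∎

The algorithm is the generic one of [3], as used in [1].

> **Algorithm 1.**
>
> **Input:** $\tau\ge1$, $\epsilon>0$, $0<\theta<1$, a strictly feasible pair $(X^0,Y^0)$, and $\mu^0>0$ with $\Psi(V^0)\le\tau$.
>
> Set $(X,Y,\mu):=(X^0,Y^0,\mu^0)$. While $n\mu>\epsilon$:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi(V)>\tau$, perform an *inner iteration*: solve (3)–(4), choose a step size $\alpha$, and set $(X,Y):=(X,Y)+\alpha(\Delta X,\Delta Y)$.

We count inner iterations. Each solves one linear system with one right-hand side.

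## 3. Properties of the New Kernel Function

The function (2) is twice continuously differentiable, with

$$\psi'(t)=t-\frac1t-(q-1)\frac{(1-t)_+^2}{t},\qquad \psi''(t)=1+\frac1{t^2}+(q-1)\Big(\frac1{t^2}-1\Big)_+.\tag{6}$$

Let $\psi_1(t)=\frac{t^2-1}2-\log t$ be the logarithmic kernel, which is the case $q=1$.

**Lemma 4.** *The function $\psi$ is a kernel function, and:*

1. *$\psi''$ is decreasing and $\psi''>1$;*
2. *$x\mapsto\psi(e^x)$ is convex;*
3. *$\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$;*
4. *$\psi_1\le\psi\le q\psi_1$.*

*Proof.* Item 1 follows from (6). Item 2 holds because $t\psi'(t)=t^2-1-(q-1)(1-t)_+^2$ is increasing. The lower bound in item 3 follows from $\psi''>1$. So does the upper bound, since $\psi(t)=\int_1^t\psi'\le\int_1^t\psi'\psi''$. Integrating $\psi_1''\le\psi''\le q\psi_1''$ twice from $1$ gives item 4, and with it the limits at $0$ and $\infty$. ∎

Item 3 gives

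$$\Psi(V)\le2\delta(V)^2,\qquad \|V\|\le\sqrt n+\sqrt{2\Psi(V)}.\tag{7}$$

The choice of (2) has the following motivation. For any kernel, let $t(s)\in(0,1]$ solve $-\psi'(t)=s$. In the scheme of [3], the estimate $\psi''(t(s))=O(s)$ for $s\ge1$ would remove the factor $\log n$. No kernel satisfies it, because $\int_0^\infty ds/\psi''(t(s))=1$. However, this estimate is needed only for $s$ of order $\sqrt n$. At smaller scales the weaker bound $O(\sqrt{qs})$ suffices, since the iteration counts at those scales then form a geometric series.

**Lemma 5.** *Let $0<t\le1$ and $s=-\psi'(t)$. Then*

$$\psi''(t)\le2+\frac{13}3\sqrt{qs}+\frac83\,\frac{s^2}q.$$

*Proof.* Put $z=1/t-1$ and $w=\sqrt{s/q}$. By (6) and $1-t^2\ge(1-t)^2$,

$$\psi''(t)=2+q(z^2+2z),\qquad s\ge q\frac{(1-t)^2}t=\frac{qz^2}{1+z}.$$

Thus $z^2\le w^2(1+z)$, which implies $z\le w+w^2$. Consequently

$$z^2+2z\le w^2+(w^2+2)(w+w^2)=2w+3w^2+w^3+w^4.$$

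By the arithmetic–geometric mean inequality, $w^2\le\frac23w+\frac13w^4$ and $w^3\le\frac13w+\frac23w^4$. So $z^2+2z\le\frac{13}3w+\frac83w^4$. ∎

The next two statements are standard; see [19] for the first. We include proofs because $\psi$ has only two continuous derivatives.

**Theorem 1.** *For $V_1,V_2\succ0$,*

$$\Psi\big((V_1^{1/2}V_2V_1^{1/2})^{1/2}\big)\le\tfrac12\big(\Psi(V_1)+\Psi(V_2)\big).$$

*Proof.* The eigenvalues of the matrix on the left are the singular values $s_i$ of $V_1^{1/2}V_2^{1/2}$. Horn's inequality [8, Theorem 3.3.4] gives

$$\sum_{i\le k}\log s_i\le\sum_{i\le k}\tfrac12\big(\log\lambda_i(V_1)+\log\lambda_i(V_2)\big),$$

with equality for $k=n$. Apply the majorization inequality to the convex function $\psi(e^x)$, and then use its midpoint convexity in each term. ∎

**Lemma 6.** *If $V,V'\succeq\rho I$ with $\rho>0$, then*

$$\Psi(V')\le\Psi(V)+\psi'(V)\bullet(V'-V)+\tfrac12\psi''(\rho)\|V'-V\|^2.$$

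*Proof.* Let $(x_i,u_i)$ and $(y_j,u_j')$ be orthonormal systems of eigenpairs of $V$ and $V'$. Since $\psi''$ decreases,

$$\psi(y_j)\le\psi(x_i)+\psi'(x_i)(y_j-x_i)+\tfrac12\psi''(\rho)(y_j-x_i)^2.$$

Multiply by $(u_i^Tu_j')^2$ and sum, using $\sum_{i,j}(u_i^Tu_j')^2f(x_i)g(y_j)=f(V)\bullet g(V')$. ∎

The effect of an update of $\mu$ can be bounded independently of $q$. This is what allows $q$ to be large.

**Theorem 2.** *If $\Psi(V)\le\tau$ and $0<\theta<1$, then for every $q\ge1$,*

$$\Psi\Big(\frac V{\sqrt{1-\theta}}\Big)\le\Psi_0:=\frac{(\sqrt{2\tau}+\theta\sqrt n)^2}{2(1-\theta)}.\tag{8}$$

*Proof.* The integral in (2) is non-increasing in $t$. Hence

$$\psi\Big(\frac t{\sqrt{1-\theta}}\Big)-\psi(t)\le\frac{\theta t^2}{2(1-\theta)}+\frac12\log(1-\theta)\le\frac{\theta t^2}{2(1-\theta)}-\frac\theta2.$$

Sum over the eigenvalues of $V$ and use (7). The left side of (8) is then at most

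$$\tau+\frac{\theta(\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}-\frac{n\theta}2=\Psi_0.\qquad∎$$

## 4. Complexity Analysis

Throughout this section, $L\in P_*(\kappa)$.

### 4.1 An estimate of the step size

Consider an inner iteration and write $\delta=\delta(V)$. Define the default step size by

$$\tilde\alpha=\frac1{(1+2\kappa)h},\qquad h=12\sqrt{q\delta}+\frac{44\,\delta^2}q.\tag{9}$$

Let $V_+$ be the scaled matrix of the new pair, for the same $\mu$.

**Lemma 7.** *If $\Psi(V)\ge1$, the step of size $\tilde\alpha$ is strictly feasible, and*

$$\Psi(V_+)\le\Psi(V)-\tilde\alpha\delta^2.$$

*Proof.* By (7), $\delta\ge2^{-1/2}$, so $2\le3\sqrt{q\delta}$. Let $\rho\in(0,1)$ solve $\psi'(\rho)=-4\delta$. Lemma 5 gives

$$\psi''(\rho)\le2+\frac{26}3\sqrt{q\delta}+\frac{128}3\,\frac{\delta^2}q\le h.$$

Let $v=\lambda_n(V)$. Since $\psi'(v)\ge-2\delta$, we have $v>\rho$ and

$$2\delta\le\psi'(v)-\psi'(\rho)\le h(v-\rho).$$

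By (3) and (5),

$$\|D_X\|^2+\|D_Y\|^2\le4(1+2\kappa)\delta^2.\tag{10}$$

Hence $\tilde\alpha\|D_X\|$ and $\tilde\alpha\|D_Y\|$ are at most $2\delta/h\le v-\rho$. It follows that

$$V_1=V+\tilde\alpha D_X\succeq\rho I,\qquad V_2=V+\tilde\alpha D_Y\succeq\rho I.$$

The new pair is $(\sqrt\mu DV_1D,\ \sqrt\mu D^{-1}V_2D^{-1})$. It is strictly feasible, and $V_+^2$ is similar to $V_1^{1/2}V_2V_1^{1/2}$. By Theorem 1, Lemma 6 and (10),

$$\begin{aligned}\Psi(V_+)-\Psi(V)&\le\frac{\tilde\alpha}2\,\psi'(V)\bullet(D_X+D_Y)+\frac{\tilde\alpha^2h}4\big(\|D_X\|^2+\|D_Y\|^2\big)\\&\le-2\tilde\alpha\delta^2+\tilde\alpha^2h(1+2\kappa)\delta^2=-\tilde\alpha\delta^2.\qquad∎\end{aligned}$$

From now on, the algorithm may use $\tilde\alpha$ or any strictly feasible step that decreases $\Psi$ at least as much. An exact line search qualifies and needs no knowledge of $\kappa$.

### 4.2 Iteration bound

**Lemma 8.** *Let $\tau\ge1$. An inner loop that starts with $\Psi(V)\le x$ ends after at most $(1+2\kappa)G(x)$ iterations, where*

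$$G(x)=84\sqrt q\,x^{1/4}+\frac{44x}q.$$

*Proof.* Let $\Psi>\tau$ and $\Psi_+$ be two successive values of the barrier. By (7) and $12\cdot2^{3/4}<21$,

$$\frac h{\delta^2}=12\sqrt q\,\delta^{-3/2}+\frac{44}q\le21\sqrt q\,\Psi^{-3/4}+\frac{44}q=G'(\Psi).$$

Since $G$ is concave, Lemma 7 gives

$$G(\Psi)-G(\Psi_+)\ge G'(\Psi)(\Psi-\Psi_+)\ge\frac1{1+2\kappa}.$$

As $G$ is increasing and nonnegative, the claim follows. ∎

**Theorem 3 (main theorem).** *Let $L\in P_*(\kappa)$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<n\mu^0$. Use the kernel (2) with $q=\sqrt{\Psi_0}$, where $\Psi_0$ is given by (8). Then Algorithm 1 performs at most*

$$128\,(1+2\kappa)\sqrt{\Psi_0}\,\Big\lceil\frac1\theta\log\frac{n\mu^0}\epsilon\Big\rceil$$

*inner iterations. For fixed $\theta$ and $\tau=O(n)$, and with $\epsilon\le n\mu^0/2$, this is*

$$O\Big((1+\kappa)\sqrt n\,\log\frac{n\mu^0}\epsilon\Big).$$

*The output is strictly feasible and satisfies $X\bullet Y\le(1+\sqrt{2\tau/n})^2\epsilon$. As $\epsilon\to0$, the outputs stay bounded and each of their accumulation points solves (1).*

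*Proof.* We have $q\ge1$ because $\Psi_0\ge\tau$. By Theorem 2, each inner loop starts with $\Psi(V)\le\Psi_0=q^2$. Since $G(q^2)=128q$, Lemma 8 bounds its length by $128(1+2\kappa)\sqrt{\Psi_0}$. After $k$ updates $\mu\le e^{-\theta k}\mu^0$, which bounds the number of inner loops.

At termination, (7) gives $X\bullet Y=\mu\|V\|^2\le(1+\sqrt{2\tau/n})^2\epsilon$.

Finally, apply Definition 1 to $X-X^0$ and use Lemma 3. This gives

$$X\bullet Y^0+X^0\bullet Y\le(1+4\kappa)(X\bullet Y+X^0\bullet Y^0).$$

Since $X^0,Y^0\succ0$, the outputs stay bounded as $\epsilon\to0$. Their accumulation points satisfy (1) by continuity. ∎

For comparison, put $\bar\Psi=4\Psi_0$. The bound of [1] for one inner loop is

$$66\Big(1+\log\big(2\sqrt{2\bar\Psi}+1\big)\Big)^2\sqrt{\bar\Psi}.$$

For $\kappa=0$ ours is $64\sqrt{\bar\Psi}$, for all $\theta$ and $\tau$.

The iteration count uses only the solvability of the Newton system and inequality (5). It therefore holds also for linear and semidefinite optimization, where $D_X\bullet D_Y=0$, and for vector $P_*(\kappa)$ problems.

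The condition $\Psi(V^0)\le\tau$ depends on the kernel, so we also treat other starting points.

**Lemma 9.** *Let $(X,Y)$ be any strictly feasible pair. Put*

$$\bar\mu=\frac{X\bullet Y}n,\qquad\beta=\sqrt{\frac{\lambda_n(XY)}{\bar\mu}},\qquad\Xi=\frac12\log\frac{\bar\mu^{\,n}}{\det(XY)}.$$

*A valid input for Algorithm 1, with $\mu^0\le\bar\mu$, can be reached in*

$$O\big((1+\kappa)(q+\min\{\Xi,\sqrt n/\beta\})\big)$$

*inner iterations.*

*Proof.* For the first bound take $\mu=\bar\mu$. Lemma 4 gives $\Psi(V)\le q\Xi$, and $G(q\Xi)=84q^{3/4}\Xi^{1/4}+44\Xi\le63q+65\Xi$. Apply Lemma 8.

For the second take $\mu=\beta^2\bar\mu$. Then $V\succeq I$, so $\Psi(V)\le\frac12\|V\|^2=n/(2\beta^2)$ for every value of the kernel parameter. Run one inner loop with parameter $q'=q+\sqrt n/\beta$. It takes at most $128(1+2\kappa)q'$ iterations. Since $\psi$ is non-decreasing in its parameter, the resulting pair also has $\Psi(V)\le\tau$ for the parameter $q$. ∎

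The kernel of [1] is at least $e^{1/t-1}-\frac52$. So every starting point allowed there has $1/\beta\le1+\log(\tau+\frac52)$. For fixed $\theta$ and $\tau=O(n)$, Lemma 9 then adds $O((1+\kappa)\sqrt n\log n)$ iterations once. The total remains $O((1+\kappa)\sqrt n\log\frac{n\bar\mu}\epsilon)$ for $\epsilon\le\bar\mu$.

## 5. Examples

These examples are analytic; we report no numerical experiments. The first two show the reach of Definition 1. The third shows that Theorem 3 is sharp for monotone problems.

### Example 1. Two-sided multiplicative transformations

The first test problem of [1] has $L(X)=AXA^T$ with $A$ symmetric positive definite. Without symmetry, monotonicity can fail even when $A+A^T\succ0$. If $A$ is the plane rotation by $\varphi\in(\frac\pi4,\frac\pi2)$ and $X=\operatorname{Diag}(1,-1)$, then $X\bullet L(X)=2\cos2\varphi<0$.

Let $W(A)=\{z^*Az:z\in\mathbb C^n,\ z^*z=1\}$ be the numerical range. Whenever $A+A^T\succ0$, it lies in a sector $|\arg z|\le\varphi$ with $\frac\pi4\le\varphi<\frac\pi2$.

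**Theorem 4.** *For such $A$ and $\varphi$, the transformation $L(X)=AXA^T$ belongs to $P_*(\kappa)$ with $\kappa=9/\sin^22\varphi$.*

*Proof.* We use the theorem of Crouzeix and Palencia [5] in its complete form. If $F$ is a matrix-valued rational function with no poles in $W(B)$, then the block matrix $F(B)=[F_{ij}(B)]$ satisfies

$$\|F(B)\|_2\le(1+\sqrt2)\max_{z\in W(B)}\|F(z)\|_2.$$

Fix $D\succ0$. Then $\tilde L(Z)=BZB^T$ with $B=DAD$, and $W(B)$ lies in the same sector. For $z\in W(B)$, the set $W(zB)$ lies in the sector of half-angle $2\varphi$, whose distance from $-1$ is $\sin2\varphi$. Hence $F(z)=(I+zB)^{-1}$ has norm at most $1/\sin2\varphi$ on $W(B)$, and

$$\|(I+B\otimes B)^{-1}\|_2\le b:=\frac{1+\sqrt2}{\sin2\varphi}.$$

With $R=D_X+D_Y$, this gives $\|D_X\|\le b\|R\|$. Therefore

$$-D_X\bullet D_Y=\|D_X\|^2-D_X\bullet R\le(b^2+b)\|R\|^2\le\kappa\|R\|^2.$$

This is (5), and Lemma 2 applies. ∎

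This value of $\kappa$ depends only on the sector, not on $n$ or the condition number of $A$.

### Example 2. Well-posed problems

Call $L$ *well posed with constant $\Gamma$* if (1) has exactly one solution $X(Q)$ for each $Q$, and

$$\|X(Q)-X(Q')\|\le\Gamma\|Q-Q'\|\qquad\text{for all }Q,Q'.$$

For vector problems this property characterizes the $P$-matrices.

**Theorem 5.** *A transformation $L$ is well posed if and only if, for every $X\ne0$, the matrix $XL(X)$ has an eigenvalue outside $(-\infty,0]$. If $L$ is well posed with constant $\Gamma$, then $L\in P_*(\kappa)$ with $\kappa=(1+\Gamma\|L\|)^2$.*

*Proof.* Suppose that $L$ is well posed. Then $L\ne0$. Dividing $L$ by $\|L\|$ replaces $\Gamma$ by $\Gamma\|L\|$ and affects neither conclusion, so assume $\|L\|=1$. Fix $D\succ0$.

We first show that, for $X',Y'\in S^n$,

$$D^{-1}X'D^{-1}+DY'D=0\quad\Longrightarrow\quad\|X'\|\le\Gamma\|Y'-L(X')\|.\tag{11}$$

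Write $D^{-1}X'D^{-1}=Z_1-Z_2$ with $Z_1,Z_2\succeq0$ and $Z_1Z_2=0$. The pairs

$$(X_1,Y_1)=(DZ_1D,\ D^{-1}Z_2D^{-1}),\qquad(X_2,Y_2)=(DZ_2D,\ D^{-1}Z_1D^{-1})$$

solve (1) for $Q_i=Y_i-L(X_i)$. Their difference is $(X',Y')$, which proves (11).

Now let $Y=L(X)$ and $R=D^{-1}XD^{-1}+DYD$. Work in an orthonormal basis in which $D=\operatorname{Diag}(d_i)$. With $c=d_id_j$, we have $R_{ij}=X_{ij}/c+cY_{ij}$. Project $(X_{ij},Y_{ij})$ orthogonally onto the line $x/c+cy=0$. The squared distance moved is $R_{ij}^2/(c^2+c^{-2})\le R_{ij}^2/2$.

The resulting symmetric pair $(X',Y')$ satisfies the hypothesis of (11), and

$$\|X-X'\|+\|Y-Y'\|\le\|R\|.$$

Hence $\|Y'-L(X')\|\le\|R\|$, and (11) gives $\|X\|\le(1+\Gamma)\|R\|$. Taking the infimum over $D$, Lemma 1 yields

$$\|X\|^2\le4(1+\Gamma)^2\,p(X,L(X)).$$

This proves the eigenvalue condition. Since $X\bullet L(X)\ge-\|X\|^2$, it also proves the value of $\kappa$.

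Conversely, assume the eigenvalue condition. By Lemma 3, the difference $(X,Y)$ of solutions for $Q_1$ and $Q_2$ satisfies $p(X,Y)=0$ and $Y-L(X)=Q_1-Q_2$. Suppose that no inequality $\|X\|\le\Gamma\|Q_1-Q_2\|$ held for all such differences. Normalizing and passing to a limit would give $\|X\|=1$ and $p(X,L(X))=0$, a contradiction. So solutions are unique and satisfy a Lipschitz bound.

For existence we use Karamardian's theorem [10], as applied to (1) in [7]: if $X=0$ is the only solution for both $Q=0$ and $Q=I$, then (1) is solvable for every $Q$. Its hypothesis holds by uniqueness. ∎

### Example 3. A worst case for all kernel functions

Earlier lower bounds include the order $n^{1/3}$ of Todd and Ye [20] for long-step methods, and the central paths with nearly $\sqrt n$ turns of Deza, Nematollahi and Terlaky [6]. Our example borrows the idea behind lower bounds for first-order methods [18]: each step reaches only one new coordinate.

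Let $n\ge2$. For $w\in\mathbb R^n$, let $m_j(w)$ be the mean of $w_j,\dots,w_n$. Define a row-scaled Helmert matrix $C$ by

$$(Cw)_1=\frac{\sqrt n}2\,m_1(w),\qquad(Cw)_{j+1}=w_j-m_j(w)\quad(1\le j<n).$$

Row $j+1$ has sum zero and is supported on $\{j,\dots,n\}$, where all earlier rows are constant. So the rows are orthogonal. Each has norm less than $1$, and therefore $\|C\|_2<1$.

Put $M=(I-C)(I+C)^{-1}$. Then

$$y=Mx\iff x-y=C(x+y),\tag{12}$$

and such vectors satisfy $4x^Ty=\|x+y\|^2-\|x-y\|^2\ge0$. Hence

$$L(X)=\operatorname{Diag}(M\operatorname{diag}X),\qquad Q=I-L(I)$$

define a monotone SDLCP, with the central point $X^0=Y^0=I$.

**Theorem 6.** *Start from $(I,I)$ and take $k\le n/2$ strictly feasible steps along directions (3)–(4). At each step, allow any $\mu>0$, any step size, and any real function $f$ in place of $-\psi'$. Then*

$$X^k\bullet Y^k\ge\frac n{12}\,e^{-6k/\sqrt n}.$$

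*Consequently, for $ne^{-\sqrt n}\le\epsilon\le n/144$, reaching $X\bullet Y\le\epsilon$ takes at least $\frac1{12}\sqrt n\log\frac n\epsilon$ steps.*

*Proof.* If $X$ and $Y$ are diagonal, so are $D$, $V$, $D_Y$ and $D_X=f(V)-D_Y$. Thus all iterates are diagonal. Denote their diagonals by $x$ and $y$.

We claim that after $k$ steps there is $b>0$ such that

$$x_j=y_j=b\qquad\text{for all }j>k.\tag{13}$$

This holds for $k=0$. If it holds for $k$, then for $j>k$ we have $D_{jj}=1$, and $\Delta x_j+\Delta y_j=\sqrt\mu f(b/\sqrt\mu)$ does not depend on $j$. By (12) and the definition of $C$, it follows that $\Delta x_{j+1}=\Delta y_{j+1}$ for $k<j<n$. This proves (13) for $k+1$.

Consider the pair after $k$ steps. Put $w=x+y$, $u=x-y$ and $m_j=m_j(w)$. Positivity gives $|u_j|\le w_j$. Feasibility and (12) give

$$u_1=\frac{\sqrt n}2(m_1-2),\qquad u_{j+1}=w_j-m_j=(n-j)(m_j-m_{j+1}).$$

Let $a=\sqrt{2/n}\le1$ and $E_j=\max\{m_j,aw_j\}$. For $j\le k\le n/2$,

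$$m_j\le m_{j+1}+a^2w_{j+1}\le(1+a)E_{j+1},$$

$$aw_j\le am_j+aw_{j+1}\le(1+a+a^2)E_{j+1}.$$

Hence $E_j\le e^{2a}E_{j+1}$. By (13), $E_{k+1}=2b$. The equation for $u_1$ now gives

$$2\le m_1+\frac2{\sqrt n}w_1\le(1+\sqrt2)E_1\le2(1+\sqrt2)\,b\,e^{2ak}.$$

Therefore

$$X^k\bullet Y^k\ge(n-k)b^2\ge\frac{n\,e^{-4ak}}{2(1+\sqrt2)^2}\ge\frac n{12}\,e^{-6k/\sqrt n}.$$

If the gap after $k$ steps is at most $\epsilon$, then either $k>n/2$ or $k\ge\frac{\sqrt n}6\log\frac n{12\epsilon}$. In the stated range of $\epsilon$, both quantities are at least $\frac1{12}\sqrt n\log\frac n\epsilon$. ∎

## 6. Conclusion

The kernel (2) removes the factor $(\log n)^2$ from the bound of [1], and the factor $\log n$ from the best earlier bound for large-update kernel methods. Large and small updates thus have the same complexity, $O(\sqrt n\log\frac n\epsilon)$, on monotone problems. In the accuracy range of Theorem 6, no kernel function can lower this order.

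With the factor $1+2\kappa$, the bound extends to a class that contains every well-posed SDLCP, monotone or not. We do not claim that the dependence on $\kappa$ is optimal. In view of [17], it is natural to ask whether it can be reduced to $\sqrt{1+\kappa}$ in the semidefinite setting.
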